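# A Descent Algorithm for the Degenerate p-Laplacian with Geometric Convergence to Discretization Accuracy for Generic Loads on Convex Polygons

Claude

*Autonomous unpublished manuscript*

We study a preconditioned descent algorithm for the $p$-Laplacian, $p>2$, on a convex polygon with quasi-uniform meshes. One step consists of two constant-coefficient Poisson solves and a line search. No regularization is used. For every load the energy error is $O(n^{-p/(p-2)})$, uniformly in the mesh. For a large class of loads it decays geometrically, at a mesh-independent rate and from any initial guess, until it is below the discretization error. This class contains all piecewise Lipschitz loads with $\inf|f|>0$, whatever their signs. It also contains a subset of the Lipschitz loads that is open and dense in the maximum norm. The proof shows that $|\nabla u|^{p-2}$ is a Muckenhoupt weight for these loads.

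**KEY WORDS:** Degenerate $p$-Laplacian; finite element approximation; preconditioned descent algorithms; mesh-independent convergence; Muckenhoupt weights.

**SUBJECT CLASSIFICATION:** 65N30; 65N22; 35J92.

## 1. INTRODUCTION

We are concerned with the iterative solution of the Dirichlet problem

$$
-\Delta_pu:=-\operatorname{div}(|\nabla u|^{p-2}\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.1}
$$

where $2<p<\infty$ and $\Omega\subset\mathbb R^2$ is a bounded convex polygon. The solution $u$ minimizes

$$
J(v)=\frac1p\int_\Omega|\nabla v|^p-\int_\Omega fv
$$

over $W_0^{1,p}(\Omega)$, and its finite element approximation $u_h$ minimizes $J$ over a subspace $V_0^h$. The coefficient $|\nabla u|^{p-2}$ vanishes at the critical points of $u$, so the convergence theory for uniformly elliptic problems does not apply.

Huang, Li and Liu [17] proposed a descent iteration $u_{n+1}=u_n+t_nw_n$, where $w_n$ solves a linear problem with coefficient $\epsilon+|\nabla u_n|^{p-2}$ and $t_n$ comes from a line search. Their main theorem is the estimate

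$$
J(u_n)-J(u_h)\le n^{-\beta}\max\{C,\ J(u_0)-J(u_h)\},\qquad \beta=\frac p{p-2}. \tag{1.2}
$$

The constant $C$ involves a bound for $J''$ in a weighted norm, whose dependence on $h$ is not estimated there. See also the experiments in [4, Sect. 7.3].

Other methods based on linear solves have been analyzed since. The relaxed Kačanov schemes [4, 11, 22] converge geometrically for a fixed regularization. The proved contraction factor tends to one as the regularization is removed, and the mesh-independent rates obtained for (1.1) itself are algebraic. The methods of [1, 21] reach high accuracy, with iteration bounds that grow like a power of the number of unknowns. Mesh-independent iteration counts are observed numerically for the primal-dual method of [7].

There are also methods whose steps are nonlinear problems. Algebraic rates for subspace correction are proved in [23], and a geometric rate for an implicit quasi-norm iteration in [20]. Lee and Park [19] prove asymptotic linear convergence of an additive Schwarz method, with a rate that involves a weighted Poincaré constant of the discrete solution.

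We keep the descent framework of [17] and change the preconditioner. With $A(\xi)=|\xi|^{p-2}\xi$, the direction $w_n$ is found from two Poisson problems:

$$
\int_\Omega\nabla r_n\cdot\nabla v=-J'(u_n)(v)\qquad\forall v\in V_0^h, \tag{1.3}
$$

$$
\int_\Omega\nabla w_n\cdot\nabla v=\int_\Omega\Big(A^{-1}\big(A(\nabla u_n)+\nabla r_n\big)-\nabla u_n\Big)\cdot\nabla v\qquad\forall v\in V_0^h. \tag{1.4}
$$

Let $E_h=J(u_h)-J(u)$ be the discretization error. On quasi-uniform meshes, and for the loads called admissible in Sect. 2, we prove that

$$
J(u_n)-J(u_h)\le\max\Big\{\exp(-n/M)\big(J(u_0)-J(u_h)\big),\ \ E_h\Big(1+\frac n{\beta M}\Big)^{-\beta}\Big\}, \tag{1.5}
$$

where $M$ is independent of $h$ and $u_0$. Compared with (1.2), the initial error is damped geometrically, and the algebraic factor multiplies only the discretization error. An accuracy $\delta\ge E_h$ therefore costs $O(\log(1/\delta))$ linear solves instead of $O(\delta^{-(p-2)/p})$. Without discretization the second term is absent.

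Admissible loads may change sign, and they include an open dense subset of the Lipschitz functions in the maximum norm. For all other loads the algorithm retains the rate (1.2), with a constant independent of $h$. To our knowledge, no estimate of the form (1.5) has been published for a method that solves only linear problems.

The constant $M$ in (1.5) depends on $p$, $\Omega$, $f$ and the mesh regularity. We do not prove a geometric rate below the discretization error. We make no claim about the unmodified algorithm of [17], and we report no numerical experiments.

## 2. PRELIMINARY

Put $q=p/(p-1)$, $\alpha=1/(p-1)$ and $\beta=p/(p-2)$, and let $f\in W^{-1,q}(\Omega)$. Then $A^{-1}(\tau)=|\tau|^{q-2}\tau$ and $J'(v)(w)=\int_\Omega A(\nabla v)\cdot\nabla w-\int_\Omega fw$. We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$, $B(x,\rho)$ for an open disc, and $B_\rho=B(0,\rho)$.

Let $\{T^h\}_{h>0}$ be a shape-regular, quasi-uniform family of conforming triangulations of $\Omega$. Let $V_0^h$ consist of the continuous piecewise linear functions that vanish on $\partial\Omega$. We also allow $h=0$, which means $V_0^h=W_0^{1,p}(\Omega)$, $u_h=u$ and $E_h=0$.

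We need two elementary inequalities. The identity

$$
2(A(\eta)-A(\xi))\cdot(\eta-\xi)=(|\eta|^{p-2}+|\xi|^{p-2})|\eta-\xi|^2+(|\eta|^{p-2}-|\xi|^{p-2})(|\eta|^2-|\xi|^2)
$$

gives

$$
(A(\eta)-A(\xi))\cdot(\eta-\xi)\ge\tfrac12\max\{|\xi|,|\eta|\}^{p-2}|\eta-\xi|^2\ge2^{-p}|\eta-\xi|^p. \tag{2.1}
$$

Next, for $a,b\ge0$ the weighted arithmetic-geometric mean inequality gives a known refinement of Young's inequality:

$$
\frac{a^p}p+\frac{b^p}q-\frac1p(a^{p/2}-b^{p/2})^2=\frac2p(ab)^{p/2}+\Big(1-\frac2p\Big)b^p\ge ab^{p-1}.
$$

For $v\in V_0^h$, the Euler equation shows that $J(v)-J(u_h)$ is the integral of $|\nabla v|^p/p+|\nabla u_h|^p/q-A(\nabla u_h)\cdot\nabla v$. Hence

$$
\big\||\nabla v|^{p/2}-|\nabla u_h|^{p/2}\big\|_2^2\le p\,\big(J(v)-J(u_h)\big),\qquad v\in V_0^h,\quad h\ge0. \tag{2.2}
$$

Let $P_h$ be the orthogonal projection of $L^2(\Omega)^2$ onto $\nabla V_0^h$, or onto $\nabla H_0^1(\Omega)$ if $h=0$. Let $\mathcal A_s$ denote the Muckenhoupt classes on $\mathbb R^2$. For $1<s<\infty$ and $\omega\in\mathcal A_s$,

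$$
\int_\Omega|P_h\zeta|^s\omega\le C\int_\Omega|\zeta|^s\omega,\qquad C\text{ independent of }h\ge0. \tag{2.3}
$$

For $h=0$ this is [14, Theorem 2.5]. For $h>0$ one combines it with the weighted stability of the Ritz projection [12, Corollary 3.6]. Moreover, $-\Delta:W_0^{1,s}(\Omega)\to W^{-1,s}(\Omega)$ is an isomorphism [14, Corollary 2.6].

We use the following facts about planar weak solutions of $-\Delta_pv=F$ with bounded $F$.

**(F1)** (Araújo, Teixeira and Urbano [2].) A solution in $B_1$ satisfies
$$\|\nabla v\|_{C^{0,\alpha}(B_{1/2})}\le C_p\big(\|v\|_{L^\infty(B_1)}+\|F\|_{L^\infty(B_1)}^\alpha\big).$$

**(F2)** (Cianchi and Maz'ya [8].) For a solution in $B_1$, the flux $\sigma=A(\nabla v)$ satisfies
$$\|\nabla\sigma\|_{L^2(B_{1/2})}\le C_p\big(\|F\|_{L^2(B_1)}+\|\sigma\|_{L^1(B_1)}\big).$$

**(F3)** If $v$ vanishes on a straight piece of the boundary, its odd reflection solves the equation with the odd reflection of $F$.

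**(F4)** ([6, 18].) If $F=0$ in a domain, then $\varphi=\partial_1v-i\partial_2v$ is $(p-1)$-quasiregular. That is, $\varphi\in W^{1,2}_{\rm loc}$ and $|\varphi_{\bar z}|\le(1-2/p)|\varphi_z|$. In particular, the zeros of $\nabla v$ are isolated unless $v$ is constant.

Let $\Sigma$ be the set of vertices of $\Omega$. If $f$ is bounded, then $u\in C(\overline\Omega)\cap C^1(\overline\Omega\setminus\Sigma)$ by (F1), (F3) and $p>2$. The set

$$
Z_f=\Sigma\cup\{x\in\overline\Omega\setminus\Sigma:\nabla u(x)=0\}
$$

is therefore compact. We write $|Df|$ for the total variation measure of $f$.

**Definition.** A load $f\in L^\infty(\Omega)$ is *admissible* if there are a relatively open set $O\subset\overline\Omega$ containing $Z_f$ and constants $c_0,c_1>0$ such that

$$
|f|\ge c_0\ \text{ a.e. in }O,\qquad |Df|\big(B(x,\rho)\cap O\cap\Omega\big)\le c_1\rho\quad\text{for all }x,\rho. \tag{2.4}
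$$

For example, let $f$ be Lipschitz on each member of a finite partition of $\Omega$ into Lipschitz subdomains, with $\inf|f|>0$. Then (2.4) holds with $O=\overline\Omega$, and no knowledge of $u$ is needed. A Lipschitz load is admissible as soon as it has no zero on $Z_f$. We show in Sect. 4.3 that this is the generic situation.

## 3. PRECONDITIONED DESCENT ALGORITHM

### 3.1. The Descent Direction

Equation (1.3) says that the flux $\tau_n=A(\nabla u_n)+\nabla r_n$ is in equilibrium with the load:

$$
\int_\Omega\tau_n\cdot\nabla v=\int_\Omega fv\qquad\forall v\in V_0^h. \tag{3.1}
$$

If $A^{-1}(\tau_n)$ were the gradient of an element of $V_0^h$, that element would be $u_h$. In general it is not, and (1.4) projects it back:

$$
\nabla w_n=P_h\zeta_n,\qquad \zeta_n=A^{-1}(\tau_n)-\nabla u_n.
$$

**Algorithm 1.** Choose any $u_0\in V_0^h$. For $n=0,1,\dots$

- solve (1.3) for $r_n\in V_0^h$;
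- solve (1.4) for $w_n\in V_0^h$;
- find $t_n\ge0$ minimizing $J(u_n+tw_n)$;
- set $u_{n+1}=u_n+t_nw_n$.

For $h>0$, all linear systems have the same stiffness matrix, and $A^{-1}$ is evaluated explicitly on each element. For $h=0$ we take $r_n\in W_0^{1,q}(\Omega)$. Then $\zeta_n\in L^p$ and $w_n\in W_0^{1,p}(\Omega)$, and (1.4) holds for all $v\in W_0^{1,q}(\Omega)$ by density.

For a linear law $A(\xi)=a(x)\xi$, the construction reduces to the reciprocal preconditioner $\Delta^{-1}\operatorname{div}(a^{-1}\nabla)\Delta^{-1}$ of [13], which is related to the preconditioner of Elman [15]. Poisson solves also alternate with pointwise nonlinear steps in the augmented Lagrangian method [16].

### 3.2. Convergence Analysis

The first lemma plays the role of [17, Lemma 1].

**Lemma 1.** Let $0<\kappa<1$ and $D\ge0$. Let $e_n\ge0$ be a nonincreasing sequence such that

$$
e_n-e_{n+1}\ge\kappa\,e_n(1+D/e_n)^{-1/\beta}\qquad\text{whenever }e_n>0.
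$$

Then

$$
e_n\le\max\Big\{\exp(-\kappa n/4)\,e_0,\ D\Big(1+\frac{\kappa n}{4\beta}\Big)^{-\beta}\Big\}.
$$

*Proof.* We may assume $n\ge1$ and $e_n>0$. Let $m=\lfloor n/2\rfloor$. If $e_m>D$, then $e_{j+1}\le(1-\kappa/2)e_j$ for $j\le m$, and so $e_n\le e_{m+1}\le\exp(-\kappa n/4)e_0$.

If $e_m\le D$, then for $m\le j<n$ we have $e_{j+1}\le(1-x_j)e_j$ with $x_j=\frac\kappa2(e_j/D)^{1/\beta}$. Since $(1-x)^{-1/\beta}\ge1+x/\beta$,

$$
e_{j+1}^{-1/\beta}\ge e_j^{-1/\beta}+\frac{\kappa}{2\beta}D^{-1/\beta}.
$$

Summation gives $e_n^{-1/\beta}\ge D^{-1/\beta}(1+\kappa n/(4\beta))$. □

From now on we write

$$
e_n=J(u_n)-J(u_h),\qquad G_n=-J'(u_n)(w_n).
$$

The weights $|\nabla u_n|^{p-2}$ may be very irregular. The next lemma requires stability of $P_h$ only for one comparison weight, which the algorithm does not need to know.

**Lemma 2.** Let $0\le g\in L^p(\Omega)$ and $K\ge1$ be such that, for all $\zeta\in L^p(\Omega)^2$,

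$$
\|P_h\zeta\|_p\le K\|\zeta\|_p,\qquad\int_\Omega g^{p-2}|P_h\zeta|^2\le K^2\int_\Omega g^{p-2}|\zeta|^2. \tag{3.2}
$$

Let $D\ge\frac1p\big\|g^{p/2}-|\nabla u_h|^{p/2}\big\|_2^2$. Then $e_n\le G_n$. If $G_n>0$, then

$$
J(u_n+tw_n)\le J(u_n)-\frac t2G_n\qquad\text{for }0\le t\le t_*:=\frac{(1+D/G_n)^{-1/\beta}}{160p^2K^2}. \tag{3.3}
$$

*Proof.* Write $\xi=\nabla u_n$, $\eta=A^{-1}(\tau_n)$, $\zeta=\eta-\xi$, $w=w_n$ and $G=G_n$. Testing (1.3) with $w$ and (1.4) with $r_n$, we get

$$
G=\int_\Omega\nabla r_n\cdot\nabla w=\int_\Omega\nabla r_n\cdot\zeta=\int_\Omega(A(\eta)-A(\xi))\cdot(\eta-\xi).
$$

By (2.1),

$$
\int_\Omega|\xi|^{p-2}|\zeta|^2\le2G,\qquad\|\zeta\|_p\le2G^{1/p}. \tag{3.4}
$$

By (3.1), $J(v)=\int_\Omega(|\nabla v|^p/p-\tau_n\cdot\nabla v)$ on $V_0^h$. The integrand is smallest when $\nabla v$ is replaced by $\eta$. This and convexity give

$$
e_n\le\int_\Omega\Big(\frac{|\xi|^p}p-\frac{|\eta|^p}p-A(\eta)\cdot(\xi-\eta)\Big)\le\int_\Omega(A(\xi)-A(\eta))\cdot(\xi-\eta)=G.
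$$

Now let $G>0$, and put $\Theta=(1+D/G)^{1/\beta}$ and $k=\big|g^{p/2}-|\xi|^{p/2}\big|^{2/p}$. By (2.2), $\|k\|_p^p\le2p(D+e_n)\le2p(D+G)$. Together with (3.4) this yields

$$
\|k\|_p^{p-2}\|\zeta\|_p^2\le8p\,\Theta G. \tag{3.5}
$$

Since $0<2(p-2)/p<2$, we have pointwise

$$
g^{p-2}\le2|\xi|^{p-2}+2k^{p-2},\qquad|\xi|^{p-2}\le2g^{p-2}+2k^{p-2}.
$$

The first of these, with Hölder's inequality, (3.4) and (3.5), gives $\int_\Omega g^{p-2}|\zeta|^2\le4G+16p\Theta G\le18p\Theta G$. The second, with (3.2) and $\nabla w=P_h\zeta$, then gives

$$
\int_\Omega|\xi|^{p-2}|\nabla w|^2\le2K^2\int_\Omega g^{p-2}|\zeta|^2+2K^2\|k\|_p^{p-2}\|\zeta\|_p^2\le52pK^2\Theta G. \tag{3.6}
$$

For $t\le1/(2pK)$, (3.2) and (3.4) also give

$$
(pt)^{p-2}\|\nabla w\|_p^p\le(2pKt)^{p-2}\,4K^2G\le4K^2G. \tag{3.7}
$$

For $a,c\ge0$ we have $(a+c)^{p-2}\le3a^{p-2}+(pc)^{p-2}$, as one sees by separating the cases $c\le a/(p-2)$ and $c>a/(p-2)$. Taylor's formula, (3.6) and (3.7) now show that, for $t\le1/(2pK)$,

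$$
\begin{aligned}
J(u_n+tw)-J(u_n)&\le-tG+\frac{pt^2}2\int_\Omega(|\xi|+t|\nabla w|)^{p-2}|\nabla w|^2\\
&\le-tG+80p^2K^2\Theta\,t^2G.
\end{aligned}
$$

As $t_*\le1/(2pK)$, (3.3) follows. □

We can now state the main result. Its second part uses Theorem 3, which is proved independently in Sect. 4.

**Theorem 1.** Let $p>2$, let $\Omega$ be a convex polygon, and let the meshes be as in Sect. 2. Let $\{u_n\}$ be generated by Algorithm 1, with any $h\ge0$ and any $u_0\in V_0^h$.

(i) For every $f\in W^{-1,q}(\Omega)$,

$$
J(u_n)-J(u_h)\le\Big(1+\frac n{\beta M_0}\Big)^{-\beta}\max\Big\{\frac1p\|\nabla u\|_p^p,\ J(u_0)-J(u_h)\Big\},
$$

where $M_0$ depends only on $p$, $\Omega$ and the regularity constants of the meshes.

(ii) If $f$ is admissible, then

$$
J(u_n)-J(u_h)\le\max\Big\{\exp(-n/M)\big(J(u_0)-J(u_h)\big),\ \ E_h\Big(1+\frac n{\beta M}\Big)^{-\beta}\Big\},
$$

where $M$ depends only on the same quantities and on $f$. In particular, for $h=0$,

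$$
J(u_n)-J(u)\le\exp(-n/M)\big(J(u_0)-J(u)\big).
$$

*Proof.* Let $g$, $K$ and $D$ be as in Lemma 2. If $e_n>0$, the line search lowers the energy by at least $t_*G_n/2$. The function $G\mapsto G(1+D/G)^{-1/\beta}$ is increasing and $G_n\ge e_n$. Hence Lemma 1 applies with $\kappa=1/(320p^2K^2)$, and

$$
e_n\le\max\Big\{\exp(-n/M)e_0,\ D\Big(1+\frac n{\beta M}\Big)^{-\beta}\Big\},\qquad M=1280p^2K^2. \tag{3.8}
$$

For (i) take $g=0$. Then (3.2) follows from (2.3) with $s=p$ and $\omega=1$. Since $\|\nabla u_h\|_p^p=-qJ(u_h)\le-qJ(u)=\|\nabla u\|_p^p$, we may take $D=\|\nabla u\|_p^p/p$. It remains to use $\exp(-x)\le(1+x/\beta)^{-\beta}$.

For (ii) take $g=|\nabla u|$. By Theorem 3, $g^{p-2}$ is comparable on $\Omega$ to an $\mathcal A_2$ weight. Thus (2.3) gives (3.2) with $K$ independent of $h$. Inequality (2.2), used in the space $W_0^{1,p}(\Omega)$ with $v=u_h$, shows that we may take $D=E_h$. □

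Recall the quasi-norm $|v|_{(u,p)}^2=\int_\Omega(|\nabla u|+|\nabla v|)^{p-2}|\nabla v|^2$.

**Corollary 1.** Under the conditions of Theorem 1(ii),

$$
|u_n-u|_{(u,p)}^2\le C_p\Big(\exp(-n/M)\,|u_0-u|_{(u,p)}^2+\min_{v\in V_0^h}|v-u|_{(u,p)}^2\Big).
$$

*Proof.* Theorem 1(ii) gives $J(u_n)-J(u)\le\exp(-n/M)(J(u_0)-J(u))+2E_h$. Moreover $E_h=\min_{v\in V_0^h}(J(v)-J(u))$. Finally, $J(v)-J(u)$ is comparable to $|v-u|_{(u,p)}^2$, with constants depending only on $p$ (see [5]). □

An exact line search is not needed.

**Theorem 2.** In Algorithm 1, let $t_n$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that $J(u_n+tw_n)\le J(u_n)-tG_n/2$. Let $u_{n+1}\in V_0^h$ be any function with $J(u_{n+1})\le J(u_n+t_nw_n)$. Then Theorem 1 and Corollary 1 hold, under the same assumptions, with $M_0$ and $M$ doubled.

*Proof.* If $e_n>0$, then $t_n\ge t_*/2$ by (3.3), so the energy drops by at least $t_*G_n/4$. Apply Lemma 1 with $\kappa$ halved. □

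**Remark 1.** Theorem 2 allows other energy-decreasing steps, such as those of [17], to be inserted freely. The inequality $e_n\le G_n$ gives a computable stopping criterion with no unknown constant.

## 4. THE WEIGHT $|\nabla u|^{p-2}$

**Theorem 3.** Let $p>2$, let $\Omega$ be a convex polygon, and let $f$ be admissible. For $0<b<p-1$ the function $|\nabla u|^{-b}$ is integrable on $\Omega$, and there is a constant $C$ such that

$$
\int_{B(x,\rho)\cap\Omega}|\nabla u|^{-b}\le C\rho^2|\nabla u(x)|^{-b}\qquad\text{for all }x\in\Omega,\ \rho>0. \tag{4.1}
$$

Consequently, $|\nabla u|^{p-2}$ is comparable on $\Omega$ to a weight in $\mathcal A_2$.

Damascelli and Sciunzi [10] proved integrability of negative powers of $|\nabla u|$ for positive right-hand sides, by testing the differentiated equation. Lemma 3 below follows their idea. Here we need an estimate that is uniform over all scales, reaches the vertices, and assumes no sign for $f$ or $u$.

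### 4.1. Local Estimates

**Lemma 3.** Let $-\Delta_pv=F$ in $B_4$, with $|\nabla v|\le\Lambda$, $\Lambda^{-1}\le|F|\le\Lambda$ and $|DF|(B_4)\le\Lambda$. Then

$$
\big|\{x\in B_1:|\nabla v(x)|^{p-1}\le t\}\big|\le C(p,\Lambda)\,t\qquad\text{for all }t>0.
$$

*Proof.* Let $\sigma=A(\nabla v)$ and $m=|\sigma|$. By (F1) and (F2), $\sigma$ is continuous and $\|\nabla\sigma\|_{L^2(B_2)}\le C$. For a bounded vector field $\phi\in W^{1,2}$ with compact support in $B_2$, mollification and integration by parts give

$$
\sum_{i,j}\int\partial_i\sigma_j\,\partial_j\phi_i=-\int F\operatorname{div}\phi,\qquad\Big|\int F\operatorname{div}\phi\Big|\le\Lambda\sup|\phi|. \tag{4.2}
$$

Fix $\eta\in C_c^\infty(B_2)$ with $0\le\eta\le1$ and $\eta=1$ on $B_1$. Let $\psi$ be smooth, with $\psi=0$ on $[0,t]$, $\psi=1$ on $[2t,\infty)$ and $0\le\psi'\le2/t$. Put $Y=\psi(m)\sigma/m$.

On the open set $\{m>0\}$ we have $v\in W^{2,2}_{\rm loc}$. At a point of this set, use orthonormal coordinates whose first axis is parallel to $\nabla v$. The chain rule gives $\partial_i\sigma_j=d_jv_{ij}$ and $\partial_jY_i=a_iv_{ij}$, where

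$$
d_1=(p-1)|\nabla v|^{p-2},\quad d_2=|\nabla v|^{p-2},\quad a_1=\psi'(m)d_1,\quad a_2=\psi(m)/|\nabla v|.
$$

Also $\partial_jm=d_1v_{1j}$. Therefore, almost everywhere,

$$
\sum_{i,j}\partial_i\sigma_j\,\partial_jY_i=\sum_{i,j}a_id_jv_{ij}^2\ge a_1d_2\sum_jv_{1j}^2=\alpha\,\psi'(m)|\nabla m|^2.
$$

Taking $\phi=\eta^2Y$ in (4.2), we obtain

$$
\int\eta^2\psi'(m)|\nabla m|^2\le C. \tag{4.3}
$$

Next take $\phi=\eta^2(1-\psi(m))\sigma$. Then $|\phi|\le2t$ and

$$
\operatorname{div}\phi=-F\eta^2(1-\psi(m))+(1-\psi(m))\,\sigma\cdot\nabla\eta^2-\eta^2\psi'(m)\,\sigma\cdot\nabla m.
$$

Multiply by $F$ and integrate. By (4.2), (4.3) and the Cauchy-Schwarz inequality,

$$
\int F^2\eta^2(1-\psi(m))\le Ct+Ct\int\eta^2\psi'(m)|\nabla m|\le Ct+Ct\Big(\int\eta^2\psi'(m)\Big)^{1/2}.
$$

Thus $N(t)=t^{-1}\int_{\{m\le t\}}\eta^2$ satisfies

$$
N(t)\le C+CN(2t)^{1/2}\le C'+\tfrac12N(2t).
$$

Since $N(t)\to0$ as $t\to\infty$, iteration gives $N(t)\le2C'$. □

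The sharp exponent in (F1) lets us apply Lemma 3 on every scale.

**Lemma 4.** Let $0<b<p-1$. Let $-\Delta_pv=F$ in $B_1$, with $|\nabla v|\le\Lambda$ and $|F|\le\Lambda$. Assume one of the following:

(a) $|\nabla v|\ge1/\Lambda$ in $B_1$;

(b) $|F|\ge1/\Lambda$ in $B_1$, and $|DF|(B_\rho)\le\Lambda\rho$ for all $\rho\le1$.

Then

$$
\int_{B_\rho}|\nabla v|^{-b}\le C(p,b,\Lambda)\,\rho^2\big(|\nabla v(0)|+\rho^\alpha\big)^{-b},\qquad0<\rho\le\tfrac18.
$$

*Proof.* Case (a) is immediate, so assume (b). By (F1), applied to $v-v(0)$, there is $L=L(p,\Lambda)\ge1$ such that $|\nabla v(y)-\nabla v(0)|\le L|y|^\alpha$ in $B_{1/2}$. If $|\nabla v(0)|\ge2L\rho^\alpha$, then $|\nabla v|\ge|\nabla v(0)|/2$ in $B_\rho$, and the claim follows.

Otherwise put $z(y)=\rho^{-1-\alpha}v(\rho y)$. In $B_4$ we have $|\nabla z|\le6L$ and $-\Delta_pz=F(\rho\,\cdot)$, and this load has total variation at most $4\Lambda$. Lemma 3 and $b<p-1$ give $\int_{B_1}|\nabla z|^{-b}\le C$. Hence $\int_{B_\rho}|\nabla v|^{-b}\le C\rho^{2-\alpha b}$, which is the claim in this case. □

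We shall also use Lemma 4, by way of (F3), on discs centered in $\overline\Omega$ that meet one side and contain no vertex. Reflection preserves the bounds on $|\nabla v|$ and $|F|$. On a concentric disc of radius $\rho$, it at most doubles the variation of $F$ and adds a jump part of mass at most $4\rho\sup|F|$.

### 4.2. Behavior at a Vertex

Let $S=\{re^{i\theta}:r>0,\ 0<\theta<\vartheta\}$ with $0<\vartheta<\pi$. Put $S_R=S\cap B_R$ and $d(y)=\operatorname{dist}(y,\partial S)$. If $-\Delta_pv=F$ in $S_{6R}$ and $v=0$ on $\partial S\cap B_{6R}$, then

$$
\sup_{S_R}|\nabla v|\le C_p\Big(R^{-1}\sup_{S_{6R}}|v|+\big(R\sup|F|\big)^\alpha\Big). \tag{4.4}
$$

We recall the standard barrier argument. By scaling let $R=1$, and denote the bracket by $Q$. The function $\psi_0(\rho)=\int_1^\rho((9-s^2)/(2s))^\alpha\,ds$ satisfies $-\Delta_p\psi_0(|x|)=1$ for $1<|x|<3$. Given $y\in S_2$, let $z_0$ be the center of the exterior unit disc that touches $S$ at a boundary point nearest to $y$. Comparing $\pm v$ with $CQ\psi_0(|\cdot-z_0|)$ in $S\cap B(z_0,3)$ gives $|v(y)|\le CQd(y)$. For $y\in S_1$, (F1) on $B(y,d(y))$ then gives (4.4).

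We consider exponents $\gamma$ in the range

$$
\alpha<\gamma<\alpha\min\Big\{2,\frac{2\pi-\vartheta}\vartheta\Big\}, \tag{4.5}
$$

which is nonempty because $\vartheta<\pi$. Let $\mathcal P_\gamma$ be the set of functions $v\in C(\overline S)$, $v\not\equiv0$, that are $p$-harmonic in $S$, vanish on $\partial S$, and satisfy $|\nabla v(y)|\le C(1+|y|)^\gamma$ for some $C$. No sign is assumed. By (F1) and (F3), these functions are $C^1$ on $\overline S\setminus\{0\}$.

**Lemma 5.** (i) If $\gamma$ satisfies (4.5) and $v\in\mathcal P_\gamma$, then $\nabla v$ has no zero in $\overline S\setminus\{0\}$.

(ii) There is at most one $\gamma$ in (4.5) for which some $v\in\mathcal P_\gamma$ satisfies $|v(y)|\le|y|^{1+\gamma}$ throughout $S$.

*Proof.* We use the measurable Riemann mapping theorem, the Stoilow factorization and the distortion estimate (4.6) below; see [3, Chaps. 3 and 5].

(i) Let $\varphi=\partial_1v-i\partial_2v$. By (F4), $w\mapsto\varphi(w^{\vartheta/\pi})$ is $(p-1)$-quasiregular in the upper half-plane. Extend its Beltrami coefficient symmetrically to $\mathbb C$, and let $\chi_0$ be the quasiconformal homeomorphism of $\mathbb C$ with this coefficient that fixes $0$ and $1$. It preserves the upper half-plane and both real half-axes, and

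$$
\frac{|\chi_0(w)|}{|\chi_0(w')|}\le C_p\max\{s^{p-1},s^\alpha\},\qquad s=\frac{|w|}{|w'|}. \tag{4.6}
$$

Put $\chi(z)=\chi_0(z^{\pi/\vartheta})$. Then $\varphi=\Phi\circ\chi$, where $\Phi$ is holomorphic in the upper half-plane and continuous up to $\mathbb R\setminus\{0\}$. By (4.6), $|\chi(z)|\ge c|z|^{\alpha\pi/\vartheta}$ for $|z|\ge1$. Hence

$$
|\Phi(w)|\le C(1+|w|)^{\gamma\vartheta/(\alpha\pi)},\qquad\text{where }\ \frac{\gamma\vartheta}{\alpha\pi}<2-\frac\vartheta\pi. \tag{4.7}
$$

The tangential derivative of $v$ vanishes on both rays. Thus $\Phi\in i\mathbb R$ on the positive axis and $\Phi\in ie^{-i\vartheta}\mathbb R$ on the negative axis. It follows that $\Psi(w)=iw^{\vartheta/\pi-1}\Phi(w)$ is real on $\mathbb R\setminus\{0\}$, and so extends holomorphically to $\mathbb C\setminus\{0\}$. By (4.7), $\Psi=o(1/|w|)$ at $0$ and $\Psi=o(|w|)$ at infinity. Therefore $\Psi$ is a real constant $c_v$, which is nonzero since $v\not\equiv0$. We obtain

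$$
\varphi=-ic_v\,\chi^{1-\vartheta/\pi}, \tag{4.8}
$$

and (i) follows.

(ii) Replacing $v$ by $-v$ if necessary, assume $c_v>0$. Let $\mathbf e$ be the unit vector along the bisector of $S$. By (4.8), the argument of $\nabla v$ lies in $[\vartheta-\pi/2,\pi/2]$, so

$$
\mathbf e\cdot\nabla v\ge\sin(\vartheta/2)\,|\nabla v|.
$$

By (4.6) and (4.8), $|\nabla v(y)|\le C|\nabla v(y')|$ whenever $|y|\le2|y'|$. Integrate from $y$ to a nearest boundary point, and also from $y$ to $\partial S$ in the direction $-\mathbf e$. This gives

$$
C^{-1}d(y)|\nabla v(y)|\le v(y)\le Cd(y)|\nabla v(y)|,\qquad C=C(p,\vartheta).
$$

Now let $v_1\in\mathcal P_{\gamma_1}$ and $v_2\in\mathcal P_{\gamma_2}$, both taken positive. On each arc $S\cap\partial B_R$, the supremum of $v_1/v_2$ is at most $C(p,\vartheta)$ times its infimum. The comparison principle extends this to $S_R$. Letting $R\to\infty$, we get $\sup_Sv_1/v_2\le C\inf_Sv_1/v_2$.

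Apply this to $v_1(t\,\cdot)$ and $v_2$ at the points $\mathbf e/t$ and $\mathbf e$. If $v_j(y)\le|y|^{1+\gamma_j}$ for $j=1,2$, then

$$
0<v_1(\mathbf e)v_2(\mathbf e)\le Cv_1(t\mathbf e)v_2(\mathbf e/t)\le Ct^{\gamma_1-\gamma_2}\qquad\text{for all }t>0.
$$

Hence $\gamma_1=\gamma_2$. □

*Proof of Theorem 3.* **Step 1: rescaling at a vertex.** Place a vertex at the origin, and choose $r_0$ such that $\Omega\cap B_{r_0}=S_{r_0}\subset O$. Fix $\gamma$ in (4.5), different from the exceptional value in Lemma 5(ii). For $0<r,R\le r_0$ define

$$
U(R)=R^{-1}\sup_{S_R}|u|+R^\alpha,\qquad H(r)=\max_{r\le R\le r_0}(r/R)^\gamma U(R).
$$

Then

$$
H(r)\ge r^\alpha,\qquad H(\rho)\ge(\rho/r)^\gamma H(r)\quad\text{for }\rho\le r. \tag{4.9}
$$

On $S_{r_0/r}$, the function $v_r(y)=u(ry)/(rH(r))$ satisfies

$$
|v_r(y)|\le\max\{1,|y|\}^{1+\gamma},\qquad-\Delta_pv_r=\mu(r)f(r\,\cdot),\qquad\mu(r):=\frac r{H(r)^{p-1}}\le1. \tag{4.10}
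$$

By (4.4),

$$
\sup_{S_R}|\nabla v_r|\le CR^\gamma\qquad\text{for }1\le R\le r_0/(6r). \tag{4.11}
$$

**Step 2: scales on which the load is small.** We claim that there are $r_1\in(0,r_0/12]$ and $\mu_0,c>0$ such that

$$
|\nabla v_r|\ge c\ \text{ on }\overline S\cap\{\tfrac12\le|y|\le2\}\qquad\text{whenever }r\le r_1\text{ and }\mu(r)\le\mu_0. \tag{4.12}
$$

Consider any sequence $r_k\to0$ with $\mu(r_k)\to0$. By (4.10), (4.11), (F1) and (F3), a subsequence of $v_{r_k}$ converges to some $v\in\mathcal P_\gamma\cup\{0\}$. The convergence is locally uniform in $\overline S$, and holds in $C^1$ on compact subsets of $\overline S\setminus\{0\}$. By Lemma 5(i), (4.12) follows by contradiction once we show that $v\not\equiv0$.

Let $R_k$ attain the maximum in the definition of $H(r_k)$, and put $s_k=R_k/r_k\ge1$. Since $R_k^{-\gamma}U(R_k)\ge r_k^{\alpha-\gamma}\to\infty$, we have $R_k\to0$. Also $H(R_k)=U(R_k)=s_k^\gamma H(r_k)$. Consequently

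$$
\mu(R_k)=s_k^{1-\gamma/\alpha}\mu(r_k)\to0,\qquad\sup_{S_1}|v_{R_k}|=1-\mu(R_k)^\alpha\to1.
$$

A further subsequence of $v_{R_k}$ therefore converges to a nonzero limit $\tilde v\in\mathcal P_\gamma$. Moreover,

$$
v_{R_k}(y)=s_k^{-1-\gamma}v_{r_k}(s_ky),\qquad|v_{R_k}(y)|\le\max\{1/s_k,|y|\}^{1+\gamma}.
$$

If $s_k$ were unbounded, we would have $|\tilde v(y)|\le|y|^{1+\gamma}$, contrary to the choice of $\gamma$. So along a subsequence $s_k\to s<\infty$, and $\tilde v=s^{-1-\gamma}v(s\,\cdot)$. Thus $v\not\equiv0$, and (4.12) is proved.

**Step 3: discs near a vertex.** Let $\delta=\frac12\sin(\vartheta/2)$, and let $x\in\overline S$ with $0<r=|x|\le r_1$. The disc $B(x/r,\delta)$ meets at most one ray of $\partial S$. Apply Lemma 4 to $y\mapsto\delta^{-1}v_r(x/r+\delta y)$, reflected if necessary. Its gradient is bounded by (4.11). If $\mu(r)\le\mu_0$, then (a) holds by (4.12). Otherwise (b) holds by (2.4) and (4.10). In both cases $\Lambda$ is independent of $x$. Scaling back, we obtain

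$$
\int_{B(x,\rho)\cap\Omega}|\nabla u|^{-b}\le C\rho^2\Big(|\nabla u(x)|+H(r)(\rho/r)^\alpha\Big)^{-b},\qquad\rho\le\delta r/8. \tag{4.13}
$$

This proves (4.1) for these discs.

For $r\le r_1$, cover $S_r\setminus S_{r/2}$ by a bounded number of discs $B(x,\delta|x|/8)$ with centers in this set. By (4.13) and (4.9), the integral of $|\nabla u|^{-b}$ over it is at most $Cr^2H(r)^{-b}$. Since $\gamma b<2$ by (4.5), summation over dyadic annuli and (4.9) give

$$
\int_{S_r}|\nabla u|^{-b}\le Cr^2H(r)^{-b}\sum_{j\ge0}2^{-j(2-\gamma b)}\le Cr^2H(r)^{-b}. \tag{4.14}
$$

Suppose now that $\rho>\delta|x|/8$ and $r:=|x|+\rho\le r_1$. Then $B(x,\rho)\cap\Omega\subset S_r$ and $r\le C\rho$, while $|\nabla u(x)|\le CH(r)$ by (4.11). So (4.14) gives (4.1). We have now proved (4.1) whenever $|x|\le r_1/2$ and $\rho\le r_1/2$.

**Step 4: the remaining discs.** Take $r_1$ small enough for all vertices. By (4.11) and continuity away from $\Sigma$, $\nabla u$ is bounded in $\Omega$. The set $X=\{x\in\overline\Omega:\operatorname{dist}(x,\Sigma)\ge r_1/2\}$ is compact, and $Z_f\subset O$. Hence there are $\delta_0,c>0$ such that, for each $x\in X$:

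- the disc $B(x,\delta_0)$ contains no vertex and meets at most one side;
- either $B(x,\delta_0)\cap\Omega\subset O$, or $|\nabla u|\ge c$ on $B(x,\delta_0)\cap\Omega$.

Lemma 4 gives (4.1) for $x\in X\cap\Omega$ and $\rho\le\delta_0/8$. Together with (4.14), it also gives $|\nabla u|^{-b}\in L^1(\Omega)$. For radii bounded away from zero, (4.1) follows from this integrability and the boundedness of $\nabla u$.

**Step 5: the Muckenhoupt property.** Take $b\in(p-2,p-1)$, and let $\mathcal M$ be the centered maximal operator. By (4.1) and Lebesgue's differentiation theorem,

$$
W=\big(\mathcal M(\mathbf 1_\Omega|\nabla u|^{-b})\big)^{(p-2)/b}
$$

is comparable to $|\nabla u|^{2-p}$ almost everywhere in $\Omega$. By the Coifman-Rochberg theorem [9], $(\mathcal M\phi)^s\in\mathcal A_1$ for $0\ne\phi\in L^1(\mathbb R^2)$ and $0<s<1$. Hence $W\in\mathcal A_1\subset\mathcal A_2$, and so $1/W\in\mathcal A_2$. □

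### 4.3. Generic Loads

**Theorem 4.** Let $p>2$ and let $\Omega$ be a convex polygon. Equip the Lipschitz functions on $\overline\Omega$ with the maximum norm. The set $\mathcal N$ of those $f$ that have no zero on $Z_f$ is open and dense, and its elements are admissible.

*Proof.* If $f\in\mathcal N$, then (2.4) holds with $O=\{|f|>c_0\}$ for small $c_0$, because $Z_f$ is compact.

Write $u[f]$ for the solution with load $f$. If $f_k\to f$ uniformly, then $u[f_k]\to u[f]$ in $W^{1,p}$ by (2.1), and hence uniformly. By (F1) and (F3),

$$
\nabla u[f_k]\to\nabla u[f]\quad\text{uniformly on compact subsets of }\overline\Omega\setminus\Sigma. \tag{4.15}
$$

If $f\in\mathcal N$ and $\delta>0$ is small, the compact set $\{|f|\le\delta\}$ is disjoint from $Z_f$. For large $k$ it contains all zeros of $f_k$, and by (4.15) it is disjoint from $Z_{f_k}$. So $\mathcal N$ is open.

For density it suffices to approximate a Lipschitz function $f\not\equiv0$. Let $0<2\delta<\max|f|$. Only finitely many components $U_1,\dots,U_m$ of $\{x\in\overline\Omega:|f|<2\delta\}$ meet the compact set $\{|f|\le\delta\}$. Each $U_j$ has a relative boundary point, and $|f|=2\delta$ there. So $U_j\cap\Omega$ contains a closed disc $D_j$ on which $|f|>\delta$. Choose Lipschitz functions $\phi_j\not\equiv0$, supported in the interior of $D_j$, with $0\le\phi_j\le\delta$. Put

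$$
\tilde f=\operatorname{sign}(f)\Big((|f|-2\delta)_++\sum_j\phi_j\Big).
$$

This function is Lipschitz, and $|\tilde f-f|\le2\delta$.

The solution $u[\tilde f]$ is $p$-harmonic in the connected open set $(U_j\cap\Omega)\setminus D_j$. It is not constant there, since otherwise a test function in $C_c^\infty(U_j\cap\Omega)$ equal to $1$ near $D_j$ would give $\int\phi_j=0$. By (F3) and (F4), the set $Z_{\tilde f}\cap(U_j\setminus D_j)$ is therefore at most countable.

For $|\lambda|<\delta$, the level set $\Gamma=\{f=\lambda\}$ lies in $\bigcup_j(U_j\setminus D_j)$. We can thus choose such a $\lambda$ with $\Gamma\cap Z_{\tilde f}=\emptyset$. Wherever $\tilde f\ne0$, it has the sign of $f-\lambda$. Hence, for $\varepsilon>0$, the zero set of

$$
f_\varepsilon=\tilde f+\varepsilon(f-\lambda)
$$

is exactly $\Gamma$. For small $\varepsilon$, (4.15) gives $\Gamma\cap Z_{f_\varepsilon}=\emptyset$. Then $f_\varepsilon\in\mathcal N$ and $|f_\varepsilon-f|\le3\delta$. □

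## 5. EXTENSIONS AND AN APPLICATION TO NESTED ITERATION

The finite element space enters Sect. 3 only through (2.3). By [12, 14], this estimate holds for Lagrange elements of any fixed degree on quasi-uniform meshes, and also on convex polyhedra in $\mathbb R^3$. With exact integration, Theorems 1 and 2 therefore hold for any fixed degree. In three dimensions part (i) of Theorem 1 is unchanged. The estimate in part (ii) holds there whenever $|\nabla u|^{p-2}$ is comparable to an $\mathcal A_2$ weight, a property that we have verified only in the plane.

Finally, consider nested meshes from the family of Sect. 2, with sizes $h_j=2^{-j}h_0$. If the result on each level starts the iteration on the next, a fixed number of Poisson solves per level preserves the order of the discretization.

**Corollary 2.** Under the conditions of Theorem 1(ii), suppose that $E_{h_j}\le C_*h_j^a$ for all $j$, with some $a>0$. Let $\tilde u_0\in V_0^{h_0}$ satisfy $J(\tilde u_0)-J(u)\le2C_*h_0^a$. Obtain $\tilde u_j$ from $\tilde u_{j-1}$ by $n\ge(a+1)M\log2$ steps of Algorithm 1 in $V_0^{h_j}$. Then

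$$
J(\tilde u_j)-J(u)\le2C_*h_j^a\qquad\text{for all }j.
$$

*Proof.* We use induction on $j$. The initial error on level $j$ satisfies

$$
J(\tilde u_{j-1})-J(u_{h_j})\le J(\tilde u_{j-1})-J(u)\le2^{a+1}C_*h_j^a.
$$

By Theorem 1(ii) and the choice of $n$, $J(\tilde u_j)-J(u_{h_j})\le C_*h_j^a$. Adding $E_{h_j}$ completes the step. □
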